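\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{Prob}{\textbf{Problem}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{A Short Proof of the Bandwidth Gain from Mobile Edge Computing and Caching in Symmetric Multicast Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Sun, Chen, Tao and Liu on the bandwidth saved by caching and computing at mobile devices in a multicast mobile edge computing (MEC) system. The setting is their symmetric scenario, with identical devices and channels, identical task parameters, and independent uniform requests. The proof has two steps. Counting only the first device that requests each task reduces the system to a single device, and a weighted sum of three resource bounds then settles all four parameter regimes together. The closed-form gain presupposes that the numbers of tasks prescribed for the service routes are integers whose sum does not exceed the number of tasks. We show that this condition, tacit in the original statement, is necessary and sufficient for the formula to be exact. The first step alone also gives the gain of multicast over unicast, without this condition.
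\end{abstract}

\section{Introduction}
\subsection{Motivation}
Applications such as mobile virtual reality send large computation results over the downlink under tight deadlines. A device can relieve the link by storing a result, by storing the input and computing the result itself, or by downloading the input when that is cheaper. The server can also answer several equal requests with one multicast transmission.

Sun, Chen, Tao and Liu \cite{source} quantify the joint effect of these options in a symmetric mobile edge computing (MEC) system. Their main theorem \cite[Theorem~1]{source} gives, in four parameter regimes, the ratio of the minimum average bandwidth $B^*$ to the bandwidth $B^*_{MEC}$ needed when every result is downloaded. The difficulty is that multicast couples the devices, since the cost of one device's decision depends on the decisions of the others.

The proof in \cite[Appendices~B and~C]{source} has three stages. An exchange argument with seven cases is used to argue that all devices may act alike. The expected bandwidth of such a policy is then evaluated with the help of a cited identity. This leaves a linear program, whose solution is stated without derivation. Our aim is a complete proof that needs no exchange argument and no outside result.

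\subsection{Contribution}
We answer three questions, all in the symmetric scenario.

1) \textbf{Why may all devices use the same policy?}

Call the lowest-indexed device that requests a task its leader. Serving everyone costs at least as much as serving the leaders, and exactly as much when all devices act alike. The expected cost of the leaders is linear in the policy, so the coupling disappears (Lemma~\ref{lem:reduce}). This one inequality replaces the first two stages of the original proof. It also applies directly to every feasible policy, whereas the exchange in \cite{source} compares a common policy only with those obtained from it by one swap at one device. The multicast gain of \cite[Theorem~2]{source} is an immediate consequence (Theorem~\ref{thm:multicast}).

2) \textbf{Where do the four regimes come from?}

They are four forms of a single expression, obtained by adding three resource bounds with nonnegative weights (Lemma~\ref{lem:single}). This expression equals $B^*/B^*_{MEC}$ whenever the policy prescribed in \cite{source} exists, that is, whenever its task counts are integers whose sum is at most the number $F$ of tasks (Theorem~\ref{thm:main}). We also prove the stated dependence of the expression on cache size and CPU frequency.

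3) \textbf{Can the condition on the task counts be dropped?}

No. When it fails, the expression is strictly smaller than the true ratio (Proposition~\ref{prop:exact}). Our proof therefore covers every instance in which the formula of \cite{source} holds. This supplement is not used in proving the theorems.

\subsection{Related Works}
\textit{Multi-User Model}. The model, the optimal policy and both gain formulas are due to Sun \emph{et al.} \cite{source,conf}. The conference version \cite{conf} omits the proofs. The only proof of the multi-user theorem known to us is the one in \cite{source}, and our comparisons refer to its arXiv version of January 2019. Li, Chen and Tao \cite{coded} combine device computing with coded caching, which lies outside the present model.

\textit{Single-User Model}. The optimum for one device is found in \cite[Theorems~1 and~2]{vr}, through three structural properties of optimal policies and a separate treatment of two frequency ranges. That paper explicitly assumes integer resource budgets and limits them relative to the number of tasks. The formula in our Lemma~\ref{lem:single} is thus known. We supply a direct verification, which is an instance of weak duality in linear programming.

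\textit{Coded Caching Model}. Restricting attention to users with distinct demands is a standard way to prove lower bounds in coded caching \cite{mn,yu}. The term \emph{leader}, for one chosen user per requested file, comes from the delivery scheme of Yu, Maddah-Ali and Avestimehr \cite{yu}. We borrow this idea and observe that it decouples the problem of \cite{source} without loss.

Section~II recalls the model, and Section~III reduces it to one device. Section~IV states the bandwidth gains, and Section~V concludes. The proofs are in the appendices.

\section{System Model}
We use the symmetric scenario of \cite[Section~V]{source}, in which one MEC server serves devices $k\in\mathcal K\triangleq\{1,\dots,K\}$. All physical parameters are positive. We write $z^+\triangleq\max\{z,0\}$, use $\ind(\cdot)$ for an indicator, and take $0^0=1$.

\subsection{Task and Request Models}
Every task $f\in\mathcal F\triangleq\{1,\dots,F\}$ has $I$ input bits and $O$ output bits, and takes $w$ CPU cycles per input bit. Let $\alpha\triangleq O/I$. Device $k$ requests a task $A_k$, to be completed within $\tau$ seconds. The requests $A_1,\dots,A_K$ are independent and uniform on $\mathcal F$.

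\subsection{Caching and Computing Models}
Every device has a cache of $C$ bits, an average energy budget $\bar E$, and a CPU of frequency $f_1$ with $Iw/f_1\le\tau$. Computing one task uses energy $\mu Iwf_1^2$, where $\mu$ is a hardware constant. The normalized resources are
\begin{equation}
\beta_c\triangleq\frac{C}{FO},\qquad
\beta_e\triangleq\frac{\bar E}{\mu Iwf_1^2}.
\end{equation}
Both are taken to be at most $1$ in \cite{source}. Our lemmas and theorems do not need this restriction.

\subsection{Service Mechanism}
Before the requests are known, each device assigns each task to one of the four routes in Table~\ref{tab:routes}. The rate $R_j$ is the least downlink rate with which Route~$j$ meets the deadline.\footnote{If $Iw/f_1=\tau$, Route~3 is unavailable. We then forbid it, put $R_3=\infty$, and read $0\cdot\infty$ as $0$.}

\begin{table}[t]
\caption{The Four Service Routes}\label{tab:routes}
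\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clccc}
\hline
$j$ & Data used & Rate $R_j$ & Cache & Computes\\
\hline
1 & cached output & $0$ & $O$ & no\\
2 & cached input & $0$ & $I$ & yes\\
3 & downloaded input & $I/(\tau-Iw/f_1)$ & $0$ & yes\\
4 & downloaded output & $O/\tau$ & $0$ & no\\
\hline
\end{tabular}
\end{table}

A policy is an array $\bx=(x^k_{f,j})$, where $x^k_{f,j}$ is $1$ if device $k$ assigns task $f$ to Route~$j$ and is $0$ otherwise. We call $\bx$ \emph{common} if $x^k_{f,j}$ does not depend on $k$. Let $y^k_j\triangleq\frac1F\sum_f x^k_{f,j}$ be the fraction of tasks that device $k$ assigns to Route~$j$, and let $\by^k\triangleq(y^k_1,\dots,y^k_4)$. The policy is \emph{feasible} if each $\by=\by^k$ satisfies the cache and average energy constraints
\begin{equation}\label{eq:budget}
y_1+\frac{y_2}{\alpha}\le\beta_c,\qquad y_2+y_3\le\beta_e.
\end{equation}
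The average rate required by a device with fractions $\by$ is
\begin{equation}
r(\by)\triangleq R_3y_3+R_4y_4.
\end{equation}

\subsection{Multicast Transmission Model}
All devices have the same spectral efficiency $\eta$, written as $\log(1+Ph^2/\sigma^2)$ in \cite{source}. An input or output is sent once if at least one device needs to download it. The average bandwidth is therefore
\begin{equation}\label{eq:B}
B(\bx)=\frac1\eta\,\mathbb E\Bigg[\sum_{f=1}^F\sum_{j=3}^4
R_j\max_{k\in\mathcal K}\ind(A_k=f)\,x^k_{f,j}\Bigg].
\end{equation}
With unicast transmission it is $\frac1\eta\sum_k r(\by^k)$ instead.

\section{Problem Formulation and Analysis}
\begin{Prob}[Multicast Bandwidth Minimization]\label{prob:multi}
Minimize $B(\bx)$ over all feasible policies $\bx$.
\end{Prob}
Let $B^*$ be the optimal value, and let $B^*_{unicast}$ be the corresponding minimum for unicast. Let $B^*_{MEC}$ be the value of \eqref{eq:B} when every device uses Route~4 for every task. We compare Problem~\ref{prob:multi} with the problem of one device alone.

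\begin{Prob}[Single-Device Rate Minimization]\label{prob:single}
Minimize $r(\by)$ subject to \eqref{eq:budget}, where $Fy_1,\dots,Fy_4$ are nonnegative integers with sum $F$.
\end{Prob}
Let $r^*$ be the optimal value, and put
\begin{equation}
D\triangleq\sum_{k=1}^K\Big(1-\frac1F\Big)^{k-1}
=F\Big(1-\Big(1-\frac1F\Big)^K\Big).
\end{equation}

\begin{lemma}[Reduction to One Device]\label{lem:reduce}
Every policy satisfies
\begin{equation}\label{eq:leader}
B(\bx)\ge\frac1\eta\sum_{k=1}^K\Big(1-\frac1F\Big)^{k-1}r(\by^k),
\end{equation}
with equality if it is common. Consequently, every common policy whose fractions solve Problem~\ref{prob:single} is optimal, and
\begin{equation}\label{eq:values}
B^*=\frac{Dr^*}{\eta},\qquad B^*_{MEC}=\frac{DR_4}{\eta}.
\end{equation}
\end{lemma}
\begin{proof}
The argument is in Appendix~A.
\end{proof}

\section{Bandwidth Gain Analysis}
\subsection{Optimal Policy}
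Define
\begin{gather}
a\triangleq\Big(1-\frac1\alpha\Big)^+,\qquad
b\triangleq\Big(1-\frac{R_3}{R_4}\Big)^+,\nonumber\\
t\triangleq\min\{\alpha\beta_c,\beta_e\},\nonumber\\
G\triangleq1-\beta_c-at-b(\beta_e-t).\label{eq:G}
\end{gather}
Here $a$ is the relative cache saving from storing an input in place of an output, and $b$ is the relative rate saving from downloading an input in place of an output. The number $t$ is the bound that \eqref{eq:budget} places on $y_2$. In this notation, the task counts prescribed in \cite[Lemma~3]{source} are
\begin{equation}\label{eq:counts}
\begin{gathered}
n_1\triangleq F\beta_c-\frac{n_2}{\alpha},\qquad
n_2\triangleq Ft\,\ind(a>0),\\
n_3\triangleq F(\beta_e-t)\,\ind(b>0).
\end{gathered}
\end{equation}
They are nonnegative by the definition of $t$. We call them \emph{realizable} if they are integers and $n_1+n_2+n_3\le F$. This is tacitly assumed in \cite{source}, where they are the lengths of consecutive blocks of tasks.

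\begin{lemma}[Single-Device Optimum]\label{lem:single}
We have $r^*\ge GR_4$. If the counts are realizable, equality is attained by assigning $n_j$ tasks to Route~$j$ for $j=1,2,3$ and the rest to Route~4.
\end{lemma}
\begin{proof}
The argument is in Appendix~B.
\end{proof}

For realizable counts, the two lemmas show that using one such assignment at all devices solves Problem~\ref{prob:multi}. This recovers the optimal policy of \cite{source}.

\subsection{Bandwidth Gain from Local Caching and Computing}
For $\alpha>1$, define the two frequency thresholds
\begin{equation}
f_R\triangleq\frac{Iw}{(1-\frac1\alpha)\tau},\qquad
f_E\triangleq\sqrt{\frac{F\bar E}{\mu wC}}.
\end{equation}
The following is \cite[Theorem~1]{source}, with its tacit condition written out.

\begin{theorem}[Gain over MEC Computing]\label{thm:main}
In the symmetric scenario, $B^*/B^*_{MEC}\ge G$, with equality if the counts \eqref{eq:counts} are realizable. The expression $G$ has the following form and behavior in each regime.
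\begin{enumerate}
\item If $\alpha\le1$, then
\[G=1-\beta_c.\]
It is decreasing in $C$ and constant in $f_1$.
\item If $\alpha>1$ and $f_1\ge f_E$, then
\[G=1-\beta_c-\Big(1-\frac1\alpha\Big)\beta_e.\]
It is decreasing in $C$ and increasing in $f_1$.
\item If $\alpha>1$ and $f_R<f_1<f_E$, then
\[G=1-\alpha\beta_c-\Big(1-\frac{\tau}{\alpha(\tau-\frac{Iw}{f_1})}\Big)(\beta_e-\alpha\beta_c).\]
It is decreasing in $C$. As $f_1$ runs through $(f_R,f_E)$, it first decreases and then increases.
\item If $\alpha>1$ and $f_1\le\min\{f_R,f_E\}$, then
\[G=1-\alpha\beta_c.\]
It is decreasing in $C$ and constant in $f_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The argument is in Appendix~C.
\end{proof}

\begin{remark}[Role of Realizability]
Both parts of the condition matter. For $F=1$, $\alpha=1$ and $\beta_c=\frac12$, nothing fits in the cache and $R_3>R_4$, so the true ratio is $1$ although $G=\frac12$. For $F=2$, $\alpha=2$ and $\beta_c=\beta_e=1$, the counts are the integers $(1,2,0)$, but $G=-\frac12$. The next result describes what happens in general.
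\end{remark}

\begin{proposition}[Exactness of the Formula]\label{prop:exact}
If the counts \eqref{eq:counts} are not realizable, then $B^*/B^*_{MEC}>G$. Whether or not they are realizable, if $\beta_e\le1$, then
\begin{equation}\label{eq:round}
G^+\le\frac{B^*}{B^*_{MEC}}<G^++\frac2F.
\end{equation}
\end{proposition}
\begin{proof}
The argument is in Appendix~D.
\end{proof}

\subsection{Bandwidth Gain from Multicast}
The second gain formula of \cite{source} follows from Lemma~\ref{lem:reduce} without knowing $r^*$.

\begin{theorem}[Gain over Unicast]\label{thm:multicast}
In the symmetric scenario, whether or not the counts are realizable,
\begin{equation}
B^*=\frac{F\big(1-(1-\frac1F)^K\big)}{K}\,B^*_{unicast}.
\end{equation}
The factor decreases in $K$ for fixed $F$, and increases in $F$ for fixed $K\ge2$.
\end{theorem}
\begin{proof}
The argument is in Appendix~E.
\end{proof}

\section{Conclusion}
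We have derived the bandwidth gains of \cite{source} from two elementary inequalities. In the symmetric scenario,
\begin{itemize}
\item counting only the leaders shows that a common policy is optimal and gives the multicast gain;
\item a weighted sum of resource bounds gives $B^*/B^*_{MEC}\ge G$ in all four regimes;
\item equality holds exactly when the prescribed task counts are integers with sum at most $F$.
\end{itemize}

\section*{Appendix A: Proof of Lemma~\ref{lem:reduce}}
Let $L_{k,f}$ be the event that device $k$ is the leader of task $f$, meaning that $A_k=f$ and $A_i\ne f$ for all $i<k$. Its probability is $\frac1F(1-\frac1F)^{k-1}$. A requested task has exactly one leader and an unrequested task has none, so
\[
\max_{k\in\mathcal K}\ind(A_k=f)\,x^k_{f,j}\ \ge\ \sum_{k=1}^K\ind(L_{k,f})\,x^k_{f,j},
\]
with equality if $\bx$ is common. Substituting this into \eqref{eq:B} gives \eqref{eq:leader} and its equality case.

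A feasible policy has $r(\by^k)\ge r^*$ for all $k$, and hence $B(\bx)\ge Dr^*/\eta$. A common policy with fractions $\by$ has $B(\bx)=Dr(\by)/\eta$. Taking $\by$ to be a solution of Problem~\ref{prob:single}, and then $\by=(0,0,0,1)$, gives \eqref{eq:values}.\qed

\section*{Appendix B: Proof of Lemma~\ref{lem:single}}
Since $R_3>I/\tau=R_4/\alpha$, we have $a\ge b\ge0$. Let $\by$ be feasible for Problem~\ref{prob:single}, so that $y_2\le t$ by \eqref{eq:budget}. Then
\begin{align}
1-\frac{r(\by)}{R_4}
&=y_1+y_2+\Big(1-\frac{R_3}{R_4}\Big)y_3\nonumber\\
&\le\Big(y_1+\frac{y_2}{\alpha}\Big)+(a-b)y_2+b(y_2+y_3)\label{eq:first}\\
&\le\beta_c+(a-b)t+b\beta_e\ =\ 1-G.\label{eq:second}
\end{align}
Step \eqref{eq:first} uses $(1-\frac1\alpha)y_2\le ay_2$ and $(1-\frac{R_3}{R_4})y_3\le by_3$. Step \eqref{eq:second} bounds each of the three terms separately.

For realizable counts, take $y_j=n_j/F$ for $j=1,2,3$. This choice satisfies \eqref{eq:budget}. Step \eqref{eq:first} is tight because $y_2=0$ unless $a>0$, and $y_3=0$ unless $b>0$. Step \eqref{eq:second} is tight because $y_1+y_2/\alpha=\beta_c$, while $y_2=t$ if $a>0$, and $y_2+y_3=\beta_e$ if $b>0$.\qed

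\section*{Appendix C: Proof of Theorem~\ref{thm:main}}
Lemma~\ref{lem:reduce} gives $B^*/B^*_{MEC}=r^*/R_4$, so the first assertion is Lemma~\ref{lem:single}. It remains to read off the regimes from \eqref{eq:G}.

If $\alpha\le1$, then $a=b=0$, which gives regime~1. For $\alpha>1$, the definitions give
\[
\beta_e=\alpha\beta_c\,(f_E/f_1)^2,\qquad b>0\iff f_1>f_R.
\]
If $f_1\ge f_E$, then $t=\beta_e$, which gives regime~2. If $f_1\le f_E$, then $t=\alpha\beta_c$ and $G=1-\alpha\beta_c-b(\beta_e-\alpha\beta_c)$, which gives regimes~3 and~4.

Since $\beta_c\propto C$, $\beta_e\propto f_1^{-2}$ and $b<1$, all the monotonicity statements are immediate except the one for $f_1$ in regime~3. There, with $u=1/f_1\in(1/f_E,1/f_R)$, we have $G=1-\alpha\beta_c-\alpha\beta_c\,g(u)$, where
\[
g(u)=\Big(1-\frac{\tau}{\alpha(\tau-Iwu)}\Big)(f_Eu-1)(f_Eu+1).
\]
The three factors are positive and concave on this interval, and the last has a strictly concave logarithm. Hence $\log g$ is strictly concave. As $g$ tends to $0$ at both ends, it rises to a unique maximum and then falls. The map $f_1\mapsto u$ is monotone, so $G$ first decreases and then increases in $f_1$.\qed

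\section*{Appendix D: Proof of Proposition~\ref{prop:exact}}
Suppose that $B^*/B^*_{MEC}=G$, and let $\by$ solve Problem~\ref{prob:single}. Every termwise bound used in \eqref{eq:first} and \eqref{eq:second} is then tight. In particular, $y_1+y_2/\alpha=\beta_c$.
\begin{itemize}
\item If $\alpha\le1$, then \eqref{eq:first} forces $y_2/\alpha=y_2$. Thus $n_1=F(y_1+y_2)$ and $n_2=n_3=0$.
\item If $\alpha>1$, then $a>b$, so \eqref{eq:second} forces $y_2=t$. Thus $n_1=Fy_1$ and $n_2=Fy_2$. If $b=0$, then $n_3=0$. If $b>0$, then $y_2+y_3=\beta_e$, so $n_3=Fy_3$.
\end{itemize}
In both cases the counts are realizable. Together with $B^*/B^*_{MEC}\ge G$, this proves the first assertion.

The lower bound in \eqref{eq:round} follows from Theorem~\ref{thm:main} and $B^*\ge0$. For the upper bound, note that $n_2+n_3\le F\beta_e\le F$. Also $n_1n_3=0$, because $n_3>0$ forces $n_2=F\alpha\beta_c$. Assign $\lfloor n_2\rfloor$ tasks to Route~2 and $\lfloor n_3\rfloor$ to Route~3. Assign as many of the others as possible, up to $\lfloor n_1\rfloor$, to Route~1, and the rest to Route~4. The resulting fractions $\by$ satisfy \eqref{eq:budget}.

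If Route~1 receives fewer than $\lfloor n_1\rfloor$ tasks, then $n_3=0$ and no task is left for Route~4, so $r(\by)=0$. Otherwise, compare with $G=1-(n_1+n_2+bn_3)/F$. At most two counts are nonzero, and rounding each down adds less than $1/F$. Hence $r(\by)/R_4<G+2/F$.\qed

\section*{Appendix E: Proof of Theorem~\ref{thm:multicast}}
Under unicast the devices are optimized separately, so $B^*_{unicast}=Kr^*/\eta$. By \eqref{eq:values}, $B^*=(D/K)B^*_{unicast}$. The factor $D/K$ is the mean of $1,q,\dots,q^{K-1}$ with $q=1-1/F\in[0,1)$. This mean decreases in $K$, and for $K\ge2$ it increases in $q$.\qed

\end{document}
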